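\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}
\def\ep{\hbox{ }\hfill$\Box$}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\A{\mathscr{A}}
\def\B{\mathscr{B}}
\def\SOL{\mathrm{SOL}}

\begin{document}
\title{On the Universality of $Q$-Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A basic problem in the theory of tensor complementarity problems is to characterize $Q$-tensors, i.e., the tensors for which the problem is always solvable. A $P_0$-matrix is a $Q$-matrix exactly when it is an $R_0$-matrix. Huang, Suo and Wang showed that this criterion fails for $P_0$-tensors and holds for strong $P_0$-tensors. In this paper, we show that the failure is as severe as possible. For every fixed order $m\geq 3$, every semialgebraic set is the intersection of the set of $Q$-tensors with an affine space of $P_0$-tensors, in the sense of Ding, Luo and Qi. Moreover, recognizing $Q$-tensors of order $m$ is $\forall\exists\R$-complete, even among copositive $P_0$-tensors and, for even $m$, among positive semidefinite tensors. We also prove that every strong $P_0$-tensor of odd order has an identically vanishing row, which settles the conjecture of Huang, Suo and Wang.
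\vspace{3mm}

\noindent{\bf Key words:} $Q$-tensor, tensor complementarity problem, $P_0$-tensor, strong $P_0$-tensor, universality, theory of the reals
\vspace{3mm}

\noindent{\bf Mathematics Subject Classifications (2020):} 90C33, 15A69, 14P10, 68Q17.
\end{abstract}

\section{Introduction}

Given a mapping $F:\R^n\to\R^n$ and a vector $q\in\R^n$, the complementarity problem asks for a vector $x$ with
$$x\geq 0,\quad F(x)+q\geq 0,\quad x^T(F(x)+q)=0.$$
We write $\SOL(q,F)$ for its solution set. When $F(x)=Ax$, this is the linear complementarity problem \cite{cps}, and $A$ is a {\it $Q$-matrix} if a solution exists for all $q$.

The tensor complementarity problem is the case $F(x)=\A x^{m-1}$, where $\A=(a_{i_1\cdots i_m})$ is a real tensor of order $m$ and dimension $n$, and
$$(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
Following Song and Qi \cite{sq2}, $\A$ is a {\it $Q$-tensor} if $\SOL(q,\A)\neq\emptyset$ for all $q$. Characterizing this class is one of the main problems of the subject. It contains the $R$-tensors \cite{sq2} and, more generally, the $R_0$-tensors of nonzero degree \cite{gowda}. It has been determined among nonnegative tensors \cite{hsw,sq2} and among symmetric tensors of rank one \cite{sp}.

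Recall that the model for such results is the theorem of Aganagi\'c and Cottle \cite{ac}: a $P_0$-matrix is a $Q$-matrix if and only if it is an $R_0$-matrix. There are three tensor versions of a $P_0$-matrix. These are the $P_0$-tensors of Song and Qi \cite{sq1}; the $P_0$-tensors of Ding, Luo and Qi \cite{dlq}, called $P_0'$-tensors here as in \cite{hsw}; and the strong $P_0$-tensors of Huang, Suo and Wang \cite{hsw}. The first two classes coincide in even order. In odd order the first class contains no $Q$-tensor (Proposition \ref{pro-odd}), so it is enough to study the second and the third. Huang, Suo and Wang extended the Aganagi\'c--Cottle theorem to strong $P_0$-tensors, and gave two-dimensional $P_0'$-tensors for which it fails. This leaves open whether some other criterion describes the $Q$-tensors among $P_0'$-tensors.

In this paper, we answer this question. In Section 2, we give a construction which turns a condition on the location of solutions into the $Q$-property. In Section 3, we use it to prove our main result, Theorem \ref{thm-main}: for each $m\geq 3$, {\it every} semialgebraic condition occurs as the $Q$-property on some affine space of $P_0'$-tensors of order $m$, and recognizing $Q$-tensors is as hard as deciding arbitrary sentences $\forall\xi\,\exists\eta\,\psi(\xi,\eta)$ over the reals. For even $m$, the hardness persists for positive semidefinite tensors, whereas for positive semidefinite matrices the same question is a linear program.

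The closest earlier hardness results known to us concern surjectivity. B\"urgisser and Cucker \cite{bc} proved that it is complete for the second level of the real hierarchy for piecewise rational maps given by circuits. Schaefer and \v{S}tefankovi\v{c} \cite{ss} did so for polynomial maps between products of lines and intervals. In those reductions, domain and target may have different dimensions, and neither homogeneity nor positivity is required. Here the system is square, homogeneous and copositive, and $q$ perturbs every equation, including the auxiliary ones. We use the word universality in the spirit of Mn\"ev \cite{mnev}, but do not use his theorem.

Recall also that Huang, Suo and Wang \cite[Section 3]{hsw} conjectured that the strong $P_0$-tensors form a proper subclass of the $P_0'$-tensors. They proved the inclusion for even order and for dimension two. In Section 4, we prove the conjecture by means of a parity theorem for polynomial $P_0$-functions. Conclusions are given in Section 5.

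Throughout, $m\geq 3$, $[n]:=\{1,\ldots,n\}$, and $\T_{m,n}$ is the space of real tensors of order $m$ and dimension $n$. We write $e$ for a vector of ones, $x^{[d]}:=(x_1^d,\ldots,x_n^d)^T$ and $\A x^m:=x^T\A x^{m-1}$, and we put $0^0:=1$. The components of a mapping are called its rows. A mapping $\R^n\to\R^n$ whose rows are forms of degree $m-1$ is identified with the unique tensor which represents it and is symmetric in its last $m-1$ indices. The notation $\A\in Q$ means that $\A$ is a $Q$-tensor, and similarly for other classes.

\section{Preliminaries}

In this section, we collect the definitions and known results that we need, and then give a way of constructing $Q$-tensors.

\begin{Definition}
A mapping $f:\R^n\to\R^n$ is a {\bf $P_0$-function} if for all $x\neq y$ there is an $i$ with $x_i\neq y_i$ and $(x_i-y_i)(f_i(x)-f_i(y))\geq0$. A tensor $\A\in\T_{m,n}$ is
\begin{itemize}
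\item[(i)] a {\bf $P_0$-tensor} if for each $x\neq0$ there is an $i$ with $x_i\neq0$ and $x_i(\A x^{m-1})_i\geq0$;
\item[(ii)] a {\bf $P_0'$-tensor} if for each $x\neq0$ there is an $i$ with $x_i\neq0$ and $x_i^{m-1}(\A x^{m-1})_i\geq0$;
\item[(iii)] a {\bf strong $P_0$-tensor}, or $SP_0$-tensor, if $x\mapsto\A x^{m-1}$ is a $P_0$-function;
\item[(iv)] {\bf copositive} ({\bf strictly copositive}) if $\A x^m\geq0$ ($>0$) for all nonzero $x\geq0$;
\item[(v)] {\bf positive semidefinite} ({\bf definite}) if $\A x^m\geq0$ ($>0$) for all $x\neq0$.
\end{itemize}
\end{Definition}

No symmetry is assumed in (iv) and (v), as is usual in complementarity theory.

\begin{Definition}\label{def-r}
A tensor $\A$ is an {\bf $R_0$-tensor} if $\SOL(0,\A)=\{0\}$; an {\bf $R$-tensor} if $\SOL(te,\A)=\{0\}$ for all $t\geq0$; and an {\bf $ER$-tensor} if $\SOL(0,F_t)=\{0\}$ for all $t\geq0$, where $F_t(x)=\A x^{m-1}+tx$.
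\end{Definition}

A {\it quantifier-free formula} is a Boolean combination of polynomial equations and inequalities. A set defined by such a formula with real coefficients is {\it semialgebraic}. The class $\forall\exists\R$ consists of the decision problems which have a polynomial-time many-one reduction to the truth of sentences $\forall\xi\,\exists\eta\,\psi(\xi,\eta)$, where $\xi,\eta$ are real vectors and $\psi$ is a quantifier-free formula written with $0,1,+,\cdot$. The classes $\exists\R$ and $\forall\R$ are defined in the same way with one block of quantifiers; see \cite{ss}.

\begin{Proposition}\label{pro-known}
The following results hold.
\begin{itemize}
\item[(i)] If $\B$ is strictly copositive, then $\SOL(q,\B)$ is nonempty and compact for all $q$.
\item[(ii)] If $F$ is continuous on a box $\prod_i[0,M_i]$ with all $M_i>0$, then the box contains a point $x$ such that $F_i(x)\geq0$ whenever $x_i<M_i$, and $F_i(x)\leq0$ whenever $x_i>0$.
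\item[(iii)] All principal minors of a matrix $A$ are nonnegative if and only if for each $x\neq0$ there is an $i$ with $x_i\neq0$ and $x_i(Ax)_i\geq0$.
\item[(iv)] For every quantifier-free formula $\psi(\xi)$ there are polynomials $f_j$ of degree at most two such that $\psi(\xi)$ holds if and only if the system $f_j(\xi,\eta)=0$ has a real solution $\eta$. If $\psi$ is written with $0,1,+,\cdot$, then the $f_j$ have integer coefficients and can be computed in polynomial time.
\end{itemize}
\end{Proposition}

Existence in (i) comes from \cite{sq2}, and boundedness from $\B x^m=-q^Tx$. Result (ii) is the theorem of Hartman and Stampacchia \cite{hs} for a box, and (iii) is due to Fiedler and Pt\'ak \cite{fp}. Result (iv) follows from \cite[Lemma 1.6]{ss}, which gives one equation of degree at most four, by introducing a new variable for each product of two variables. Real coefficients can be treated as additional free variables.

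Put $d:=m-1$. For $\tau\in\R$ and $\gamma\in\R^k$, define a mapping of $\zeta=(v,w,z)\in\R\times\R\times\R^k$ by
\begin{equation}\label{E-T}
T^{\tau,\gamma}(v,w,z):=\begin{pmatrix}
v^{d-2}w(2w-\tau)+\gamma^Tz\\
w^d-v^{d-1}(w-\tau)\\
z^{[d]}-v\gamma
\end{pmatrix}.
\end{equation}
For $\tau=0$, $\gamma=0$ and $m=3,4$, the first two rows are, up to the factor $2$, the two counterexamples of Huang, Suo and Wang. The terms in $\tau$ and $\gamma$ are chosen to cancel in the inner product:
\begin{equation}\label{E-skew}
\zeta^TT^{\tau,\gamma}(\zeta)=v^{m-2}w^2+w^m+\sum_j z_j^m.
\end{equation}
The next lemma says that a positive $\tau$ destroys solvability, and that any positive component of $\gamma$ restores it.

\begin{Lemma}\label{lem-T}
Let $\tau\geq0$ and $\gamma\in\R^k$.
\begin{itemize}
\item[(i)] If $\tau=0$ or some $\gamma_j>0$, then $\SOL(q,T^{\tau,\gamma})\neq\emptyset$ for all $q$.
\item[(ii)] If $\gamma\leq0$ and $0<\varepsilon\leq\tau^d$, then $\SOL((-\varepsilon,0,0),T^{\tau,\gamma})=\emptyset$.
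\end{itemize}
\end{Lemma}
{\bf Proof.} (i) Write $q=(q_v,q_w,q_1,\ldots,q_k)$ and $F=T^{\tau,\gamma}+q$. We distinguish two cases.

Case 1. Some $\gamma_j>0$, say $\gamma_1>0$. Given $M>0$, choose $M'>0$ so large that, for $0\leq v\leq M$, we have $F_w>0$ when $w=M'$ and $F_{z_j}>0$ when $z_j=M'$. Let $\zeta$ be given by Proposition \ref{pro-known}(ii) on $[0,M]\times[0,M']^{k+1}$. Then $w<M'$ and $z_j<M'$, so the complementarity conditions hold in the rows of $w$ and $z$. If $v<M$, then $\zeta$ is a solution. If $v=M$, then $\zeta^TF(\zeta)=MF_v(\zeta)\leq0$, and (\ref{E-skew}) gives
$$0\geq q_vM+(w^m+q_ww)+\sum_j(z_j^m+q_jz_j).$$
Each bracket is bounded below independently of $M$. Since $z_1^d\geq M\gamma_1-q_1$, the bracket with $j=1$ grows at least like a positive multiple of $M^{m/d}$. As $m/d>1$, the case $v=M$ is impossible for large $M$.

Case 2. $\tau=0$ and $\gamma\leq0$. For $v\geq0$, the conditions in the rows of $z$ are satisfied by $z_j(v):=\max\{0,v\gamma_j-q_j\}^{1/d}$. The function $\kappa(v):=q_v+\gamma^Tz(v)$ is continuous, and equals $q_v$ for large $v$. The two remaining rows are
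$$F_v=2v^{d-2}w^2+\kappa(v),\qquad F_w=w^d-v^{d-1}w+q_w.$$
For $w>w_0:=\max\{0,-q_w\}^{1/d}$, put $v(w):=(w^{d-1}+q_w/w)^{1/(d-1)}$. On this curve $F_w=0$. Let $\chi(w)$ be the value of $F_v$ on it. Then $\chi$ is continuous and tends to $+\infty$ as $w\to\infty$. So if $\chi$ takes a negative value, it has a zero, and this zero gives a solution.
\begin{itemize}
\item Let $q_w\leq0$. The curve extends continuously to $w_0$, with $v(w_0)=0$. Either $\chi(w_0)<0$, or $(v,w)=(0,w_0)$ gives a solution.
\item Let $q_w>0$. If $\kappa(0)\geq0$, take $(v,w)=(0,0)$. If $\kappa(\bar v)=0$ for some $\bar v$, take $(v,w)=(\bar v,0)$. Otherwise $\kappa<0$ everywhere, so $q_v<0$. As $w\downarrow0$, we have $v(w)\to\infty$ and $v(w)^{d-2}w^2=(w^{d+1}+q_ww)/v(w)\to0$. Hence $\chi(w)\to q_v<0$.
\end{itemize}

(ii) Suppose that $(v,w,z)$ is a solution. From $z_j(z_j^d-v\gamma_j)=0$ we get $z=0$. The first row then forces $w>0$, so $v^{d-1}(w-\tau)=w^d$. Since $\tau>0$, this implies $v>w>\tau$. Therefore $v^{d-2}w(2w-\tau)>\tau^d\geq\varepsilon$, which violates complementarity in the first row. \ep

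\begin{Theorem}\label{thm-ext}
Let $\B\in\T_{m,n}$ be strictly copositive, and let $g^1,\ldots,g^t$ be vectors of forms of degree $m-2$ on $\R^n$. Put
\begin{equation}\label{E-Wgen}
W:=\bigcup_{i=1}^t\{x\in\R^n_+: x_1>0,\ g^i(x)\leq0\},
\end{equation}
and let $\A$ be the tensor of order $m$ given by
$$(x,\zeta^1,\ldots,\zeta^t)\longmapsto\left(\B x^{m-1},\,T^{x_1,g^1(x)}(\zeta^1),\ldots,T^{x_1,g^t(x)}(\zeta^t)\right).$$
\begin{itemize}
\item[(i)] $\A\in Q$ if and only if $\SOL(q,\B)\not\subseteq W$ for all $q\in\R^n$.
\item[(ii)] $\A$ is copositive. If $\B\in P_0'$, then $\A\in P_0'$. If $m$ is even and $\B$ is positive semidefinite, then so is $\A$.
\end{itemize}
\end{Theorem}
{\bf Proof.} By (\ref{E-T}), all rows of the displayed mapping are forms of degree $m-1$, so $\A$ is well defined.

(i) If $x\in\SOL(q,\B)\setminus W$, then Lemma \ref{lem-T}(i) applies to each block $\zeta^i$. Hence $x$ extends to a solution for $\A$, whatever the constant terms in these blocks are. Conversely, let $\SOL(q,\B)\subseteq W$. By compactness, the minimum $\varepsilon$ of $x_1^d$ on $\SOL(q,\B)$ is positive. Extend $q$ by $(-\varepsilon,0,0)$ in every block. For each $x\in\SOL(q,\B)$, some block has no solution by Lemma \ref{lem-T}(ii). Thus $\A\notin Q$.

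(ii) Copositivity and positive semidefiniteness follow from (\ref{E-skew}). For the $P_0'$-property, consider a nonzero vector. If $x\neq0$, a suitable index is provided by $\B$. If $x=0$, take a nonzero block $(v,w,z)$, whose rows are $T^{0,0}(v,w,z)$. If some $z_j\neq0$, its index gives the product $z_j^{2d}$. If $v\neq0$, its index gives $2v^{2d-2}w^2$. Otherwise $w\neq0$, and its index gives $w^{2d}$. All these products are nonnegative. \ep

\section{Universality of $Q$-tensors within the class of $P_0'$-tensors}

The following results are known for matrices. The first is due to Aganagi\'c and Cottle \cite{ac}. The second holds because a feasible positive semidefinite linear complementarity problem is solvable \cite[Section 3.1]{cps}.

\begin{Proposition}
A $P_0$-matrix is a $Q$-matrix if and only if it is an $R_0$-matrix. A positive semidefinite matrix $A$ is a $Q$-matrix if and only if $Ax>0$ for some $x>0$.
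\end{Proposition}

The situation is entirely different in every higher order.

\begin{Theorem}\label{thm-main}
Fix $m\geq3$.
\begin{itemize}
\item[(i)] For every semialgebraic set $S\subseteq\R^D$, there are an integer $n$ and an injective affine mapping $c\mapsto\A(c)$ from $\R^D$ to $\T_{m,n}$ such that, for all $c\in\R^D$, we have $\A(c)\in P_0'$ and
$$\A(c)\in Q\quad\Longleftrightarrow\quad c\in S.$$
For all $c$ in a prescribed bounded set, $\A(c)$ can in addition be taken copositive and, if $m$ is even, positive semidefinite.
\item[(ii)] Deciding whether a rational tensor of order $m$ is a $Q$-tensor is $\forall\exists\R$-complete. It remains $\forall\exists\R$-hard for copositive $P_0'$-tensors and, if $m$ is even, for positive semidefinite tensors.
\end{itemize}
\end{Theorem}

The proof takes three steps. We put a sentence into a homogeneous normal form, and build from it a strictly copositive tensor. We then show that the sentence is false exactly when some $q$ confines all solutions to a set $W$ of the form (\ref{E-Wgen}).

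First, we give the normal form. Let $u\in\R^k$ and $s\in\R^l$ with $l\geq2$, and put $h:=e^Tu$. A list $p_1,\ldots,p_N$ of quadratic forms in $(u,s)$ is called {\it admissible} if each $p_j$ is homogeneous of degree one or two in $s$, and the list contains
\begin{equation}\label{E-forms}
-hs_1,\ \ldots,\ -hs_l\quad\mbox{and}\quad l^2s_l^2.
\end{equation}
For $h>0$, the forms (\ref{E-forms}) are all nonpositive exactly when $s\geq0$ and $s_l=0$. We consider the statement
\begin{equation}\label{E-sent}
\begin{array}{l}
\mbox{for every $u\in\R^k_+$ with $u_1>0$, there is $s\in\R^l$}\\
\mbox{with $s_1>0$ and $p_j(u,s)\leq0$ for all $j\in[N]$.}
\end{array}
\end{equation}

\begin{Lemma}\label{lem-nf}
Let $\Phi(c)$ be a formula $\forall\xi\,\exists\eta\,\psi(c,\xi,\eta)$, where $c\in\R^D$ and $\psi$ is quantifier-free. There is an admissible list, depending affinely and injectively on $c$, for which (\ref{E-sent}) is equivalent to $\Phi(c)$. If $D=0$ and $\psi$ is written with $0,1,+,\cdot$, the list has integer coefficients and can be computed in polynomial time.
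\end{Lemma}
{\bf Proof.} Write each universal variable as a difference of two nonnegative ones. Introduce existential copies of the universal variables and of the $c_i$, and use these copies inside $\psi$. Apply Proposition \ref{pro-known}(iv) to $\psi$, and write each existential variable as a difference of two nonnegative ones. Then $\Phi(c)$ says that for every $\xi\in\R_+^{k-1}$ there is $\eta\in\R_+^{l-2}$ satisfying a system
$$L_i(\eta)=\xi_i,\qquad L_i'(\eta)=c_i,\qquad f_j(\eta)=0.$$
Here $L_i,L_i'$ are linear forms, $\deg f_j\leq2$, and none of them depends on $c$. Substitute $\xi_i=u_{i+1}/u_1$ and $\eta=\hat s/s_1$, where $\hat s=(s_2,\ldots,s_{l-1})$. The required list consists of (\ref{E-forms}) and
$$\pm\big(u_1L_i(\hat s)-u_{i+1}s_1\big),\qquad \pm\big(s_1L_i'(\hat s)-c_is_1^2\big),\qquad \pm s_1^2f_j(\hat s/s_1).$$
Each $c_i$ is a coefficient of one of these forms, which gives injectivity. \ep

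\vspace{2mm}
Second, we associate a tensor with an admissible list. Its variables are
$$x=(u,\rho,y,r)\in\R^k\times\R\times\R^l\times\R^N,$$
so that $x_1=u_1$. From now on, $s$ denotes the linear function $s:=2he-y$ of $x$. Put
$$\sigma:=e^Ts,\qquad
\nu(s):=\begin{cases}(e^Ts)^2&\mbox{if }m=3,\\ l\,s^Ts&\mbox{if }m\geq4,\end{cases}\qquad
\pi:=\nu(s)-h\sigma.$$
In both cases $\nu(s)\geq\sigma^2$. Hence
\begin{equation}\label{E-int}
h>0,\ s\geq0,\ \pi=0\quad\Longrightarrow\quad\sigma\leq h\quad\Longrightarrow\quad y\geq he>0.
\end{equation}
Define a mapping $H$, whose rows are forms of degree $m-1$, by
\begin{equation}\label{E-H}
\begin{aligned}
H_{u_i}&=u_i^{m-1},&&i\in[k],\\
H_\rho&=(\rho+h)^{m-3}\,(\rho^2-h\,e^Tr),\\
H_{y_i}&=(y_i+h)^{m-3}\,(\pi-2l^2\rho s_i),&&i\in[l],\\
H_{r_j}&=(r_j+h)^{m-3}\,(r_j^2-p_j(u,s)),&&j\in[N].
\end{aligned}
\end{equation}
The variables $r$ and $\rho$ measure how far the inequalities $p_j\leq0$ are violated, and the term $\rho s_i$ excludes the points at which they are.

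\begin{Lemma}\label{lem-pos}
Let $\B$ be obtained by multiplying the four groups of rows in (\ref{E-H}) by positive weights $\lambda_1,\ldots,\lambda_4$. Then $\B\in P_0'$. The weights can be chosen so that $\B$ is strictly copositive and, if $m$ is even, positive definite. One choice serves any family of lists of the same size with bounded coefficients. For fixed $m$ and an integer list, such weights can be computed in polynomial time.
\end{Lemma}
{\bf Proof.} Number the blocks $u,\rho,y,r$ by $b=1,2,3,4$. If the blocks before block $b$ vanish, then the rows of $H$ in block $b$ reduce, respectively, to
\begin{equation}\label{E-diag}
u_i^{m-1},\qquad\rho^{m-1},\qquad y_i^{m-3}\nu(y),\qquad r_j^{m-1}.
\end{equation}
So the first nonzero coordinate $x_i$ of any $x\neq0$ satisfies $x_i^{m-1}H_i(x)\geq0$. Thus $\B\in P_0'$.

Let $\varphi_b(x)$ be the sum of $x_iH_i(x)$ over block $b$. Let $C\geq1$ be an integer which bounds the sum of the absolute values of the coefficients of each $\varphi_b$. Put
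$$\lambda_5:=1,\qquad\lambda_b:=4C\lambda_{b+1}^{m+1}\quad(b=4,3,2,1).$$
These numbers depend only on $C$ and $m$, and have $O(1+\log C)$ bits for fixed $m$.

Take $x$ with $\|x\|_\infty=1$, and with $x\geq0$ if $m$ is odd. Let $X_b$ be the maximum norm of block $b$. By (\ref{E-diag}), the monomials of $\varphi_b$ which contain no variable of an earlier block add up to at least $X_b^m$. Therefore
$$\varphi_1\geq X_1^m,\qquad\varphi_i\geq X_i^m-C\max_{j<i}X_j\quad(i=2,3,4).$$
Let $b$ be the first index with $X_b\geq1/\lambda_{b+1}$; it exists since $\|x\|_\infty=1$. For $2\leq i\leq b$ we have $\max_{j<i}X_j<1/\lambda_i$, so $\lambda_i\varphi_i\geq\lambda_iX_i^m-C$. For $i>b$ we have $\lambda_i\varphi_i\geq-C\lambda_{b+1}$. Hence
$$\B x^m=\sum_{i=1}^4\lambda_i\varphi_i\geq\lambda_b\lambda_{b+1}^{-m}-3C\lambda_{b+1}=C\lambda_{b+1}>0,$$
as required. \ep

\vspace{2mm}
Multiplying a row and the corresponding entry of $q$ by the same positive number does not change the solution set. So $H$ and $\B$ have the same family of solution sets, and these are nonempty by Proposition \ref{pro-known}(i).

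Third, we locate the solutions. Put
\begin{equation}\label{E-W}
W:=\{x\geq0: u_1>0,\ \rho=0,\ r=0,\ s\geq0,\ s_1=0,\ \pi=0\}.
\end{equation}

\begin{Lemma}\label{lem-key}
Statement (\ref{E-sent}) holds if and only if $\SOL(q,H)\not\subseteq W$ for all $q$.
\end{Lemma}
{\bf Proof.} Write $q=(q_u,q_\rho,q_y,q_r)$.

(a) Suppose that (\ref{E-sent}) fails at $\bar u$. Take $q=(-\bar u^{[m-1]},0,0,0)$ and any $x\in\SOL(q,H)$. We show that $x\in W$. The first group of rows gives $u=\bar u$, so $h>0$. The factors with exponent $m-3$ in (\ref{E-H}) are then positive, and may be deleted because the corresponding entries of $q$ vanish. The conditions in the rows of $r$ and $\rho$ become
\begin{equation}\label{E-r}
r_j^2=\max\{0,p_j(u,s)\},\qquad\rho^2=h\,e^Tr.
\end{equation}

Assume that $\rho>0$. The condition in the row of $y_i$ says that $s_i\leq2h$ and $s_i\leq\pi/(2l^2\rho)$, with equality in at least one. Hence all $s_i$ are equal, and
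$$s=\theta he,\qquad\theta=\min\Big\{2,\frac{\pi}{2l^2\rho h}\Big\},\qquad\pi=l\theta(l\theta-1)h^2.$$
There are three cases.
\begin{itemize}
\item If $\theta<0$, the last formula gives $\pi>0$, and then the second gives $\theta>0$.
\item If $\theta=0$, all $p_j(u,s)$ vanish, and (\ref{E-r}) gives $\rho=0$.
\item If $\theta>0$, then $2l^2\rho h\theta\leq\pi$ gives $0<2l\rho\leq(l\theta-1)h<2lh$. So $l\theta>1$ and $\rho<h$. However, the variable $r_j$ belonging to the form $l^2s_l^2$ equals $l\theta h>h$, and (\ref{E-r}) gives $\rho>h$.
\end{itemize}
Each case is contradictory, so $\rho=0$. By (\ref{E-r}), $r=0$ and $p_j(u,s)\leq0$ for all $j$. In particular, $s\geq0$ and $s_l=0$. Then $y_l=2h>0$, so the row of $y_l$ gives $\pi=0$. Finally, $s_1=0$ by the choice of $\bar u$. Thus $x\in W$.

(b) Suppose that (\ref{E-sent}) holds, and that $\SOL(q,H)\subseteq W$ for some $q$. Take a solution $(u,0,y,0)$. Then $u_1>0$, and $y>0$ by (\ref{E-int}). The rows $H_{y_i}$ vanish on $W$, so
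$$q_y=0.$$
We keep this $u$ for the rest of the proof. The conditions in the rows of $u$ then remain satisfied.

Now put $y^\circ=2he$, so that $s=0$ and $\pi=0$. The rows $H_{y_i}$ vanish there for all $\rho$ and $r$. A continuous function on $[0,\infty)$ which tends to $+\infty$ is either nonnegative at $0$ or has a positive zero. We can therefore choose each $r_j^\circ\geq0$ to satisfy the condition in its own row, and then choose $\rho^\circ\geq0$ in the same way. The point $(u,\rho^\circ,y^\circ,r^\circ)$ is a solution, so it lies in $W$. Hence $r^\circ=0$ and $\rho^\circ=0$. Since $H_{r_j}$ and $H_\rho$ vanish at this point, we obtain
$$q_r\geq0,\qquad q_\rho\geq0.$$

Finally, let $s$ be given by (\ref{E-sent}) for $u$. Then $s\geq0$ and $s_1>0$. Multiplying $s$ by the positive number $h\,e^Ts/\nu(s)$, we arrange that $\pi=0$, without changing the signs of the $p_j(u,s)$. The point $x'=(u,0,2he-s,0)$ is nonnegative by (\ref{E-int}), and
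$$H_\rho(x')=0,\qquad H_{y_i}(x')=0,\qquad H_{r_j}(x')=-h^{m-3}p_j(u,s)\geq0.$$
So $x'\in\SOL(q,H)$. But $x'\notin W$ because $s_1>0$, a contradiction. \ep

\vspace{2mm}
\noindent{\bf Proof of Theorem \ref{thm-main}.} Let $\ell(x)$ be the vector of linear forms $(\rho,r,-s,s_1)$. The set (\ref{E-W}) has the form (\ref{E-Wgen}). Indeed, $h>0$ whenever $x\geq0$ and $u_1>0$, so for $m\geq4$ we can take $t=1$ and
$$g^1=(h^{m-3}\ell,\ h^{m-4}\pi,\ -h^{m-4}\pi).$$
For $m=3$ we have $\pi=\sigma(\sigma-h)$, and we can take $t=2$ and
$$g^1=(\ell,\ \sigma,\ -\sigma),\qquad g^2=(\ell,\ \sigma-h,\ h-\sigma).$$
Given an admissible list, let $\B$ be the strictly copositive tensor of Lemma \ref{lem-pos}, and let $\A$ be the tensor of Theorem \ref{thm-ext}. Then $\A$ is a copositive $P_0'$-tensor, and it is positive semidefinite if $m$ is even. By Theorem \ref{thm-ext}(i) and Lemma \ref{lem-key},
\begin{equation}\label{E-equiv}
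\A\in Q\quad\Longleftrightarrow\quad\mbox{(\ref{E-sent}) holds}.
\end{equation}
Positive scaling of rows preserves the classes $Q$ and $P_0'$. So (\ref{E-equiv}) and $\A\in P_0'$ remain true for any other positive weights $\lambda_1,\ldots,\lambda_4$.

(i) Apply Lemma \ref{lem-nf} to a quantifier-free formula which defines $S$. Fix weights which serve all $c$ in the prescribed bounded set. The parameter $c$ enters $\A$ only through the forms $p_j$ in the rows $H_{r_j}$. Hence $c\mapsto\A(c)$ is affine and injective, and (i) follows from (\ref{E-equiv}).

(ii) The definition of a $Q$-tensor is a sentence $\forall q\,\exists x\,\psi$ of polynomial length, so the problem belongs to $\forall\exists\R$. Conversely, given a sentence $\forall\xi\,\exists\eta\,\psi$, Lemmas \ref{lem-nf} and \ref{lem-pos} produce the list and the weights in polynomial time. The tensor $\A$ has dimension $O(k+l+N)$ and fixed order, so its entries can also be computed in polynomial time. By (\ref{E-equiv}), $\A\in Q$ exactly when the sentence is true. \ep

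\vspace{2mm}
At the end of this section, we state which criteria Theorem \ref{thm-main} excludes. Each of the properties $R_0$, $R$ and $ER$ says that an explicit polynomial system is inconsistent. Each also defines an open subset of $\T_{m,n}$. To see this, normalize a nonzero solution in Definition \ref{def-r} to have norm one; then $t$ is bounded in terms of $\A$, and one can pass to the limit. Thus, among $P_0$-matrices, a single open condition describes $Q$.

\begin{Corollary}
Fix $m\geq3$, and let ${\cal C}_n$ be the set of copositive $P_0'$-tensors in $\T_{m,n}$.
\begin{itemize}
\item[(i)] For every integer $b$ there is an $n$ such that no Boolean combination of $b$ open subsets of $\T_{m,n}$ agrees with $Q$ on ${\cal C}_n$.
\item[(ii)] Unless $\forall\exists\R=\forall\R$, no polynomial-time algorithm assigns to each rational $\A\in\bigcup_n{\cal C}_n$ a system of polynomial equations and inequalities which is inconsistent exactly when $\A\in Q$. The same holds with ``consistent'' unless $\forall\exists\R=\exists\R$.
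\end{itemize}
\end{Corollary}
{\bf Proof.} Result (ii) is immediate from Theorem \ref{thm-main}(ii). For (i), let $S$ be the set of $c\in\R^{b+1}$ with an even number of nonzero coordinates, and apply Theorem \ref{thm-main}(i) with the bounded set $(-1,1)^{b+1}$. If the claim failed for the resulting $n$, then $S$ would agree on this cube with a Boolean combination of open sets $U_1,\ldots,U_b$. Start with $c^0=0$. Obtain $c^i$ from $c^{i-1}$ by making the $i$-th coordinate nonzero, but so small that $c^i$ stays in the cube and in every $U_j$ containing $c^{i-1}$. Exactly one of $c^{i-1},c^i$ lies in $S$, so $c^i$ lies in strictly more of the $U_j$. This cannot happen $b+1$ times. \ep

\section{Strong $P_0$-tensors of odd order}

We now turn to the other two classes in odd order. The following observation uses the change of sign by which Yuan and You \cite{yy} excluded $P$-tensors of odd order.

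\begin{Proposition}\label{pro-odd}
If $m$ is odd, then no $P_0$-tensor, and hence no $SP_0$-tensor, is a $Q$-tensor.
\end{Proposition}
{\bf Proof.} If $x\in\SOL(-e,\A)$, then $0\neq x\geq0$ and $\A(-x)^{m-1}=\A x^{m-1}>0$. So the defining condition of a $P_0$-tensor fails at $-x$. \ep

\vspace{2mm}
The conjecture of Huang, Suo and Wang requires more than this change of sign. We derive it from the following theorem, in which homogeneity is not assumed. The proof begins with a standard device, the degeneration of polynomials to their initial monomials (see \cite{sturmfels}).

\begin{Theorem}\label{thm-parity}
If $f:\R^n\to\R^n$ is a polynomial $P_0$-function with no constant component, then some component of $f$ has odd degree.
\end{Theorem}
{\bf Proof.} Suppose that every $f_i$ has positive even degree. We obtain a contradiction in four steps.

(a) We reduce to monomials. The Jacobian $J(x)$ of any polynomial $P_0$-function has nonnegative principal minors. Indeed, given $y\neq0$, apply the definition to $x+ty$ and $x$, and let $t\downarrow0$ along a sequence on which the index is the same. This gives an $i$ with $y_i\neq0$ and $y_i(J(x)y)_i\geq0$, so Proposition \ref{pro-known}(iii) applies.

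Choose a generic $\omega\in\R^n$ close to $e$. Then each $f_i$ has a unique term
$$g_i(x)=c_ix_1^{E_{i1}}\cdots x_n^{E_{in}},\qquad c_i\neq0,$$
of largest weight $\mu_i=\sum_jE_{ij}\omega_j$, and this term has degree $\deg f_i$. For $t>0$, the mapping with components $t^{-\mu_i}f_i(t^{\omega_1}x_1,\ldots,t^{\omega_n}x_n)$ is a $P_0$-function. As $t\to\infty$, it converges coefficientwise to $g$. So the Jacobian of $g$ has nonnegative principal minors everywhere. The matrix $E=(E_{ij})$ has nonnegative integer entries, and its row sums are positive and even.

(b) Call a set $\alpha\subseteq[n]$ {\it balanced} if
\begin{equation}\label{E-bal}
\sum_{i\in\alpha}(E_{ij}+\delta_{ij})\ \mbox{ is even for every }j\in[n],
\end{equation}
where $\delta_{ij}$ is the Kronecker symbol. We show that $\alpha$ is balanced whenever the principal minor $\det E_\alpha$ is nonzero. At $x\in\{-1,1\}^n$, the Jacobian of $g$ has entries $g_i(x)E_{ij}x_j$. Its principal minor on $\alpha$ is therefore
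$$\det E_\alpha\prod_{i\in\alpha}x_ig_i(x).$$
This number is nonzero, and hence positive, at every such $x$. Changing the sign of $x_j$ multiplies it by $-1$ raised to the sum in (\ref{E-bal}). So this sum is even.

(c) Let $G$ be the directed graph on $[n]$ with an arc $i\to j$ whenever $E_{ij}>0$. Cycles are directed and have no repeated vertices, and a loop counts as a cycle. We show that the vertex set of every cycle is balanced. With $Z=\mathrm{diag}(z_1,\ldots,z_n)$, put
$$\Delta(z):=\det(I-ZE)=\sum_{\alpha\subseteq[n]}(-1)^{|\alpha|}\det E_\alpha\prod_{i\in\alpha}z_i.$$
Fix $j$. By (b), $\Delta$ is invariant under the substitution $z_i\mapsto(-1)^{E_{ij}+\delta_{ij}}z_i$, $i\in[n]$. So the same is true of the formal power series
$$-\log\Delta(z)=\sum_{k\geq1}\frac1k\,\mathrm{tr}\big((ZE)^k\big).$$
Since $E\geq0$, there is no cancellation on the right. If $\alpha$ is the vertex set of a cycle, then $\prod_{i\in\alpha}z_i$ occurs there with a positive coefficient. This monomial must be invariant, which is (\ref{E-bal}).

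(d) We show that (c) is impossible. Take a strongly connected component of $G$ which no arc leaves. Every vertex has an outgoing arc, so this component contains a cycle. Let $C$ be a shortest one. The only arcs of $G$ between vertices of $C$ are then the arcs of $C$.

Let $a\to a'$ be an arc of $C$. Condition (\ref{E-bal}) for $C$ in column $a'$ shows that $E_{aa'}$ is odd. Row $a$ has even sum, so $E_{aj}$ is odd for some $j\neq a'$. The vertex $j$ lies in the component, but not on $C$. Call a vertex $i$ of $C$ {\it marked} if $E_{ij}$ is odd. The vertex $a$ is marked, and the number of marked vertices is even by (\ref{E-bal}). So there are at least two.

Let $P$ be a shortest directed path from $j$ to $C$. It meets $C$ only in its last vertex $i_0$. Walk along $C$ from $i_0$, and let $i_1,i_2$ be the first two marked vertices, where $i_1=i_0$ is allowed. For $t=1,2$, let $C_t$ be the cycle which follows $P$, continues along $C$ from $i_0$ to $i_t$, and returns by the arc $i_t\to j$. The vertex set of $C_2$ is that of $C_1$ together with some vertices of $C$, of which exactly one is marked. Hence the sums (\ref{E-bal}) for $C_1$ and $C_2$ in column $j$ have different parities. This contradicts (c). \ep

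\begin{Theorem}\label{thm-conj}
\begin{itemize}
\item[(i)] Let $m$ be odd, and let $\A\in\T_{m,n}$ be an $SP_0$-tensor. After a renumbering of the coordinates, $(\A x^{m-1})_1\equiv0$, and $(\A x^{m-1})_i=0$ whenever $x_1=\cdots=x_{i-1}=0$.
\item[(ii)] For all $m\geq3$ and $n\geq2$, the $SP_0$-tensors in $\T_{m,n}$ form a proper subset of the $P_0'$-tensors.
\end{itemize}
\end{Theorem}
{\bf Proof.} (i) Each row of $\A x^{m-1}$ is zero or has even degree $m-1$. By Theorem \ref{thm-parity}, some row is zero, and we number it first. Setting $x_1=0$ and deleting the first row gives a homogeneous $P_0$-function on $\R^{n-1}$. The result follows by induction on $n$.

(ii) Let $\A\in SP_0$. For even $m$, taking $y=0$ in the definition of a $P_0$-function gives $\A\in P_0=P_0'$, as noted in \cite{hsw}. For odd $m$, use the numbering in (i). If $x_i$ is the first nonzero coordinate of $x$, then $x_i^{m-1}(\A x^{m-1})_i=0$. So $\A\in P_0'$.

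The mapping $T^{0,0}$ in (\ref{E-T}), with $k=n-2$, is a $P_0'$-tensor by the proof of Theorem \ref{thm-ext}(ii). It is not an $SP_0$-tensor, because at $v=1$ its second row $w^d-w$ is strictly decreasing in $w$ near $0$. Hence the inclusion is proper. \ep

\vspace{2mm}
The conclusion in (i) cannot be strengthened to say that each row depends only on earlier variables. For example, $(0,\,x_1x_3,\,-x_1x_2)$ is a $P_0$-function, since its first row vanishes and its other rows form a skew-symmetric linear mapping for each fixed $x_1$.

\section{Conclusions}

In this paper, we determined how much of the Aganagi\'c--Cottle theorem can survive for tensors of $P_0$-type. Among $P_0'$-tensors of any order $m\geq3$, and hence among $P_0$-tensors of even order, the $Q$-property realizes every semialgebraic set and is $\forall\exists\R$-complete. Among $P_0$-tensors of odd order it never holds. Among strong $P_0$-tensors it is equivalent to the $R_0$-property by \cite{hsw}, and we proved that this class is properly contained in the class of $P_0'$-tensors, as conjectured there. The tensors constructed in Section 3 are neither symmetric nor $R_0$-tensors. We do not know whether Theorem \ref{thm-main} has an analogue for symmetric tensors, or whether recognizing $Q$-tensors among $R_0$-tensors is equally hard.

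\begin{thebibliography}{99}
\bibitem{ac} M. Aganagi\'c and R.W. Cottle, A note on $Q$-matrices, Math. Program. 16 (1979), 374--377.
\bibitem{bc} P. B\"urgisser and F. Cucker, Exotic quantifiers, complexity classes, and complete problems, Found. Comput. Math. 9 (2009), 135--170.
\bibitem{cps} R.W. Cottle, J.-S. Pang and R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.
\bibitem{dlq} W. Ding, Z. Luo and L. Qi, $P$-tensors, $P_0$-tensors, and their applications, Linear Algebra Appl. 555 (2018), 336--354.
\bibitem{fp} M. Fiedler and V. Pt\'ak, Some generalizations of positive definiteness and monotonicity, Numer. Math. 9 (1966), 163--172.
\bibitem{gowda} M.S. Gowda, Polynomial complementarity problems, arXiv:1609.05267, 2016.
\bibitem{hs} P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, Acta Math. 115 (1966), 271--310.
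\bibitem{hsw} Z.-H. Huang, Y.-Y. Suo and J. Wang, On $Q$-tensors, arXiv:1509.03088, 2015.
\bibitem{mnev} N.E. Mn\"ev, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, Lecture Notes in Math. 1346, Springer, 1988, 527--543.
\bibitem{ss} M. Schaefer and D. \v{S}tefankovi\v{c}, Beyond the existential theory of the reals, Theory Comput. Syst. 68 (2024), 195--226; numbering as in arXiv:2210.00571.
\bibitem{sp} S. Sharma and K. Palpandi, A criterion for $Q$-tensors, arXiv:2304.08119, 2023.
\bibitem{sq1} Y. Song and L. Qi, Properties of some classes of structured tensors, J. Optim. Theory Appl. 165 (2015), 854--873.
\bibitem{sq2} Y. Song and L. Qi, Properties of tensor complementarity problem and some classes of structured tensors, arXiv:1412.0113, 2014.
\bibitem{sturmfels} B. Sturmfels, Gr\"obner Bases and Convex Polytopes, American Mathematical Society, Providence, 1996.
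\bibitem{yy} P. Yuan and L. You, Some remarks on $P$, $P_0$, $B$ and $B_0$ tensors, arXiv:1405.1288, 2014.
\end{thebibliography}

\end{document}
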